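\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\CP}{C_{\mathrm{PI}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Short Analysis of Oracle-based Uniform Sampling\\ from Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
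\maketitle

\begin{abstract}
Dang and Liang showed that the proximal sampler for the uniform distribution on a convex body $K$ can be run exactly, given a projection oracle or a separation oracle, with $\cO(M)$ expected proposals per iteration from an $M$-warm start. We give a short proof of their result for the same algorithms and under the same assumptions. Both oracle models follow from one lemma, whose geometric content is the triangle inequality and the homogeneity of the gauge of $K$. An inexact projection is handled by slightly increasing a variance in this lemma. We recover their constant for the projection oracle and obtain a smaller one, in every dimension, for the separation oracle.

\medskip
\noindent\textbf{Key words.} Uniform sampling, proximal sampler, restricted Gaussian oracle, rejection sampling, gauge function.
\end{abstract}

\section{Introduction}

Drawing a uniform point from a convex body $K\subset\R^d$ has been a basic task in randomized algorithms since the volume algorithm of Dyer, Frieze, and Kannan \cite{DFK}. A recent approach, due to Kook, Vempala, and Zhang \cite{KVZ}, uses the proximal sampler of \cite{LST,CCSW}. This Markov chain adds Gaussian noise to the current point and then returns to $K$ by sampling a Gaussian conditioned on $K$. The return step is called the restricted Gaussian oracle (RGO), and it is the only step that needs access to $K$.

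Dang and Liang \cite{DL} gave two exact implementations of the RGO by rejection sampling. The first centers the proposal at a projection onto $K$. The second centers it at an approximate projection computed from a separation oracle. Their main result bounds the cost of these two implementations.

\medskip
\textbf{Our contributions.} We give a simpler proof of this result. Suppose that $B(0,1)\subseteq K\subseteq B(0,R)$, that the start is $M$-warm, and that the stepsize is $\eta=1/d^2$. We prove the following.

\begin{itemize}
\item \textbf{Projection-oracle-based proximal sampler.} An iteration uses one projection and at most $M(\sqrt{2\pi e}+1)$ proposals in expectation (Theorem~\ref{thm:proj}). This is \cite[Theorem~3.3]{DL}.

\item \textbf{Separation-oracle-based proximal sampler.} An iteration uses at most
\[
\sqrt{2\pi}\,Me^{5/2+10/d}+Me^{2+8/d}
\]
proposals in expectation. Their center is found with $\cO(d\log(d\gamma/\alpha))$ separation queries, where $\gamma=R/\mathrm{minwidth}(K)$ and $\Pr\brac{\alpha\le 2/(7d^3R^2)}\le e^{-d^2R^2/8}$ (Theorem~\ref{thm:sep}). This implies \cite[Theorem~4.2]{DL}, which has the proposal bound $\sqrt{2\pi}Me^{13/4+20/d}+Me^{9/4+12/d}$ and the tail bound $4e^{-d^2R^2/8}$.
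\end{itemize}

In either model, $\epsilon$-accuracy in the R\'enyi divergence $\mathcal R_q$ and in the $\chi^2$-divergence is reached after, respectively,
\begin{equation}\label{eq:complexity}
\cO\brac{d^2\CL\, q\log\frac{2\log M}{\epsilon}}
\qquad\text{and}\qquad
\cO\brac{d^2\CP\log\frac{2M}{\epsilon}}
\end{equation}
iterations. These counts concern the ideal chain, and \cite{DL} obtains them by quoting a contraction theorem from \cite{KVZ}. For completeness we prove them in Appendix~\ref{app:outer}. A reader who accepts \cite{KVZ} may skip that appendix.

\paragraph*{Comparison to prior works.}
The analysis in \cite{DL} is built on the integral of $\exp(-(\mathrm{dist}(y,K)-\tau)^2/(2\eta))$ over $y\in\R^d$. It is estimated by the co-area formula, followed by a surface area inequality for parallel bodies (Lemmas~3.2 and~B.2 there) or by integration by parts (Lemma~B.5). The shift $\tau$ is there for the separation oracle. That case also needs a shifted radial Gaussian integral (Lemma~B.1) and a chain of comparisons among three potentials (Appendices~C.2 and~C.3).

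Two observations replace these steps. First, every $z\in K$ satisfies $\norm{y-z}\ge\norm{y}_K-1$, where $\norm{\cdot}_K$ is the gauge. The sublevel sets of the gauge are dilates of $K$, so their volumes are known exactly and parallel bodies are not needed. Second, by Cauchy--Schwarz, a radial shift $b$ can be traded for an increase of the variance from $\eta$ to $\eta+b^2$. The separation bound is then the projection computation at another variance, and no shifted integral occurs.

The algorithms are those of \cite{DL}. So is the cancellation of the RGO's normalizing constant against the density of the noisy point, which also underlies \cite{KVZ}. For $\tau=0$ the integral above is a rescaled Wills functional \cite{Had}, and it was treated by Steiner's formula in \cite{BDMP}. The shortest earlier estimate of it that we know is contained in Sun's more general bound \cite[Lemma~3.1]{Sun}, which writes the Gaussian factor as a tail integral and combines Tonelli's theorem with a growth bound for parallel sets. Compared with that computation, our saving in the projection case is modest. The larger saving is in the separation case, for which we know only the analysis of \cite{DL} and its extension to log-concave targets \cite{DL2}. The properties of the gauge that we use are classical, and gauge penalties have appeared in constrained Langevin sampling \cite{Yu}.

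\section{Preliminaries}

\subsection{Notation, definitions, and assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $Z$ for a standard Gaussian vector in $\R^d$. The function $I_K$ is $0$ on $K$ and $+\infty$ elsewhere. For a potential $F$ on $\R^d$, let $N_F=\int e^{-F(x)}\,\D x$. The smallest width of $K$ over all directions is $\mathrm{minwidth}(K)$. Logarithms inside $\cO(\cdot)$ are taken to be at least $1$.

\medskip
\textbf{Standing assumptions.} Let $\pi^X$ be the uniform distribution on $K$.
\begin{itemize}
\item[(A1)] $K$ is closed and convex, and $B(0,1)\subseteq K\subseteq B(0,R)$ with $R>1$.
\item[(A2)] The initial law $\mu_0$ is $M$-warm, that is, $\mu_0\le M\pi^X$ as measures.
\end{itemize}

\textbf{Gauge.} Let $\norm{y}_K=\inf\{r>0:y\in rK\}$. This function is subadditive because $K$ is convex, and it is at most $\norm{y}$ because $B(0,1)\subseteq K$. Its sublevel set at height $r>0$ is $rK$. Hence
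\begin{equation}\label{eq:gauge}
\norm{y}_K\le 1+\norm{y-z}\quad\text{for } z\in K,
\qquad\qquad
\vol\{y:\norm{y}_K\le r\}=r^d\,\vol(K).
\end{equation}

\textbf{Oracles.} A separation oracle reports that a query point lies in $K$ or returns a hyperplane separating it from $K$. A projection oracle returns the point $p=\proj_K(y)$ of $K$ nearest to $y$. The optimality condition $\inner{x-p}{p-y}\ge0$ for $x\in K$ can be written as
\begin{equation}\label{eq:pyth}
\norm{x-p}^2+\norm{p-y}^2\le\norm{x-y}^2\qquad\text{for } x\in K.
\end{equation}

\textbf{Divergences and isoperimetric constants.} If $u=\D\mu/\D\pi^X$, then $\chi^2(\mu\|\pi^X)=\int u^2\,\D\pi^X-1$ and $\mathcal R_q(\mu\|\pi^X)=\frac1{q-1}\log\int u^q\,\D\pi^X$ for $q>1$. For $q=1$ we take the Kullback--Leibler divergence. The constants $\CP$ and $\CL$ are the smallest ones such that, under $\pi^X$ and for all smooth $\psi$,
\[
\operatorname{Var}(\psi)\le\CP\,\E\norm{\nabla\psi}^2,
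\qquad
\operatorname{Ent}(\psi^2)\le2\CL\,\E\norm{\nabla\psi}^2 .
\]
It is standard that $\CP\le\CL=\cO(\operatorname{diam}(K)^2)$; see \cite{KVZ} for this and sharper estimates.

\subsection{The proximal sampler}

Fix $\eta>0$ and set $\Theta_y(x)=I_K(x)+\norm{x-y}^2/(2\eta)$. One iteration of the sampler is as follows.

\begin{algorithm}[H]
\caption{Proximal sampler on $K$ \cite{LST,KVZ}}\label{alg:ps}
\begin{algorithmic}
\State 1. Draw $y_k\sim\cN(x_k,\eta I_d)$.
\State 2. (RGO) With $y=y_k$, draw $x_{k+1}$ from the density $e^{-\Theta_y}/N_{\Theta_y}$.
\end{algorithmic}
\end{algorithm}

This is the Gibbs sampler for the joint density proportional to $e^{-\Theta_y(x)}$, so $\pi^X$ is stationary. Let $\mu_k$ be the law of $x_k$. Markov kernels preserve inequalities between measures, so (A2) gives $\mu_k\le M\pi^X$ for all $k$. Convolving with $\cN(0,\eta I_d)$ shows that the density $\rho_k$ of $y_k$ satisfies
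\begin{equation}\label{eq:warm}
\rho_k(y)\le\frac{M\,N_{\Theta_y}}{(2\pi\eta)^{d/2}\,\vol(K)}.
\end{equation}

The next theorem is known, with a rate that is better by a constant factor \cite{CCSW,KVZ}. It is proved in Appendix~\ref{app:outer} and is not used in Sections~\ref{sec:proj} and~\ref{sec:sep}.

\begin{theorem}\label{thm:outer}
Under (A1) and (A2), for all $\eta>0$, $q\ge1$, and $k\ge0$,
\[
\mathcal R_q(\mu_k\|\pi^X)\le\exp\brac{-\frac{k\eta}{q(\CL+\eta)}}\log M,
\qquad
\chi^2(\mu_k\|\pi^X)\le\exp\brac{-\frac{k\eta}{\CP+\eta}}(M-1).
\]
In particular, the iteration bounds \eqref{eq:complexity} hold for $\eta=1/d^2$.
\end{theorem}

Both implementations of the RGO have the following form. Given $\cP\le\Theta_y$ with $N_\cP<\infty$, \emph{rejection sampling with $\cP$} draws $X$ from $e^{-\cP}/N_\cP$, accepts it with probability $e^{\cP(X)-\Theta_y(X)}$, and repeats until it accepts. A trial lands in a set $A$ and is accepted with probability $\int_Ae^{-\Theta_y}/N_\cP$. Thus the output has exactly the RGO law, and
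\begin{equation}\label{eq:rej}
\text{the expected number of proposals is }\ N_\cP/N_{\Theta_y}.
\end{equation}
Each trial tests once whether $X\in K$. As in \cite{DL}, these tests are accounted for by the number of proposals, and the stated oracle counts refer to finding the center of the proposal.

\section{Projection oracle-based proximal sampling}\label{sec:proj}

With a projection oracle, the proposal is the Gaussian $\cN(\proj_K(y),\eta I_d)$.

\begin{algorithm}[H]
\caption{RGO from a projection oracle \cite[Algorithm~3]{DL}}\label{alg:proj}
\begin{algorithmic}
\State 1. Compute $p=\proj_K(y)$.
\State 2. Run rejection sampling with $\cP_1(x)=\brac{\norm{x-p}^2+\norm{p-y}^2}/(2\eta)$.
\end{algorithmic}
\end{algorithm}

The following lemma contains all the integration needed for both oracles. It allows any center in $K$ and any variance.

\begin{lemma}\label{lem:main}
Assume (A1) and (A2), and fix $h>0$ and $c\in\R$. Suppose that each RGO call in Algorithm~\ref{alg:ps} is rejection sampling with a function $\cP$ such that, for some $z\in K$,
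\begin{equation}\label{eq:sandwich}
\frac{\norm{x-z}^2+\norm{z-y}^2}{2h}-c\ \le\ \cP(x)\ \le\ \Theta_y(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Here $\cP$ and $z$ may depend on $y$ and on auxiliary randomness. Then the RGO is exact, and the expected number of proposals in each iteration is at most
\[
Me^{c}\brac{\frac h\eta}^{d/2}\brac{1+\sqrt{2\pi hd^2}\;e^{hd^2/2}}.
\]
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:sandwich} gives exactness, so \eqref{eq:warm} and \eqref{eq:rej} apply. Put
\[
w(y)=\exp\brac{-\frac{(\norm{y}_K-1)_+^2}{2h}}.
\]
The lower bound in \eqref{eq:sandwich} and the first part of \eqref{eq:gauge} give $N_\cP\le e^c(2\pi h)^{d/2}w(y)$. When we integrate \eqref{eq:rej} against \eqref{eq:warm}, the factor $N_{\Theta_y}$ cancels. The expected number of proposals is therefore at most $Me^c(h/\eta)^{d/2}$ times
\begin{align}
\frac1{\vol(K)}\int_{\R^d}w(y)\,\D y
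&=1+d\int_0^\infty(1+t)^{d-1}e^{-t^2/(2h)}\,\D t \label{eq:radial}\\
&\le1+d\int_{-\infty}^\infty e^{td-t^2/(2h)}\,\D t
=1+\sqrt{2\pi hd^2}\;e^{hd^2/2}. \nonumber
\end{align}
Equality \eqref{eq:radial} is the second part of \eqref{eq:gauge}: the gauge maps Lebesgue measure to the measure with density $\vol(K)\cdot d\cdot r^{d-1}$ on $(0,\infty)$. The range $r\le1$ contributes $1$, and on the rest we put $r=1+t$.
\end{proof}

\begin{theorem}\label{thm:proj}
Under (A1) and (A2) with $\eta=1/d^2$, Algorithm~\ref{alg:proj} is an exact RGO. In each iteration of Algorithm~\ref{alg:ps}, it makes at most $M(\sqrt{2\pi e}+1)$ proposals in expectation.
\end{theorem}

\begin{proof}
By \eqref{eq:pyth}, $\cP_1\le\Theta_y$. Apply Lemma~\ref{lem:main} with $z=p$, $h=\eta$, and $c=0$.
\end{proof}

\begin{remark}
For $K=B(0,1)$ and $\mu_0=\pi^X$, this proof is an equality up to and including \eqref{eq:radial}. So at stationarity the unit ball is the worst case. Its expected number of proposals tends to $1+\int_0^\infty e^{s-s^2/2}\,\D s\approx4.48$ as $d\to\infty$, while $\sqrt{2\pi e}+1\approx5.13$.
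\end{remark}

\section{Separation oracle-based proximal sampling}\label{sec:sep}

With a separation oracle, $p=\proj_K(y)$ is replaced by a point $\hat x$ that minimizes $\Theta_y$ up to an additive error $1/d$. In terms of $b=\sqrt{2\eta/d}$, this means
\begin{equation}\label{eq:approx}
\hat x\in K,\qquad\norm{\hat x-y}^2\le\norm{p-y}^2+b^2.
\end{equation}
Write $r=\norm{x-\hat x}$ and $s=\norm{\hat x-y}$. The potential chosen by Dang and Liang is
\begin{equation}\label{eq:P2}
\cP_2(x)=\frac{r^2+s^2-2b(r+s)-6b^2}{2\eta}=\frac{(r-b)^2+(s-b)^2}{2\eta}-\frac8d .
\end{equation}
The corresponding proposal is radial about $\hat x$, and drawing from it needs no access to $K$.

\begin{algorithm}[H]
\caption{RGO from a separation oracle \cite[Algorithm~4]{DL}}\label{alg:sep}
\begin{algorithmic}
\State 1. Use the cutting plane method of \cite{JLSW} to find $\hat x$ satisfying \eqref{eq:approx}.
\State 2. Run rejection sampling with $\cP_2$.
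\end{algorithmic}
\end{algorithm}

For Step~1 we use the same guarantee as \cite{DL}, namely \cite[Theorem~C.1]{JLSW} in its constrained form. Let $\gamma=R/\mathrm{minwidth}(K)$. Given a convex $f$ with a subgradient oracle and $\beta\in(0,1)$, the method makes $\cO(d\log(d\gamma/\beta))$ subgradient and separation queries and returns $\hat x\in K$ with
\begin{equation}\label{eq:cut}
f(\hat x)-\min_Kf\le\beta\brac{\max_Kf-\min_Kf}.
\end{equation}
The fast implementation in \cite{JLSW} is randomized and succeeds with high probability. Like \cite{DL}, we analyze Algorithm~\ref{alg:sep} as written, with Step~1 meeting its specification. If only queries are counted, the deterministic center-of-gravity method \cite{Nem} can be used instead.

The next lemma shows that the acceptance probability is at most one, and it also places $\cP_2$ within the scope of Lemma~\ref{lem:main}.

\begin{lemma}\label{lem:sep}
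Under (A1) and \eqref{eq:approx}, the function $\cP_2$ satisfies \eqref{eq:sandwich} with $z=\hat x$, $h=\eta+b^2$, and $c=1+8/d$.
\end{lemma}

\begin{proof}
For real $t$, the Cauchy--Schwarz inequality gives
\[
t^2=\big((t-b)+b\big)^2\le(\eta+b^2)\brac{\frac{(t-b)^2}{\eta}+1},
\qquad\text{that is,}\qquad
\frac{(t-b)^2}{2\eta}\ge\frac{t^2}{2h}-\frac12 .
\]
Using this in \eqref{eq:P2} with $t=r$ and $t=s$ proves the lower bound.

The upper bound is trivial outside $K$. Inequality \eqref{eq:pyth} at $\hat x$ and \eqref{eq:approx} give $\norm{\hat x-p}\le b$, and so $\norm{x-p}^2\ge r^2-2br$. For $x\in K$, the same two inequalities now give
\[
\norm{x-y}^2\ge\norm{x-p}^2+\norm{p-y}^2\ge(r^2-2br)+(s^2-b^2)\ge2\eta\,\cP_2(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sep}
Under (A1) and (A2) with $\eta=1/d^2$, Algorithm~\ref{alg:sep} is an exact RGO. In each iteration of Algorithm~\ref{alg:ps},
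\begin{itemize}
\item[a)] the expected number of proposals is at most $\sqrt{2\pi}\,Me^{5/2+10/d}+Me^{2+8/d}$;
\item[b)] Step~1 needs $\cO\brac{d\log\frac{d\gamma}{\alpha}}$ separation queries, where
\[
\alpha=\frac1{d^3R(R+\norm{y})}\in(0,1)
\qquad\text{satisfies}\qquad
\Pr\brac{\alpha\le\frac2{7d^3R^2}}\le e^{-d^2R^2/8}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
a) By Lemma~\ref{lem:sep}, Lemma~\ref{lem:main} applies with $c=1+8/d$ and $h/\eta=hd^2=1+2/d$. It gives exactness and, since $1+2/d\le e^{2/d}$, the bound
\[
Me^{1+8/d}\cdot e\cdot\brac{1+\sqrt{2\pi}\,e^{1/d}\,e^{1/2+1/d}}=Me^{2+8/d}+\sqrt{2\pi}\,Me^{5/2+10/d}.
\]

b) The function $f(x)=d^2\norm{x-y}^2/2$ is $d^2(R+\norm y)$-Lipschitz on $K$, and $K$ has diameter at most $2R$. Hence $\max_Kf-\min_Kf\le2/(d\alpha)$, and \eqref{eq:cut} with $\beta=\alpha/2$ yields \eqref{eq:approx}.

The event $\alpha\le2/(7d^3R^2)$ is the event $\norm y\ge5R/2$. Since $y=x_k+Z/d$ and $\norm{x_k}\le R$, it forces $\norm Z\ge3dR/2$. By Markov's inequality and $\E e^{\norm Z^2/4}=2^{d/2}\le e^{7d^2R^2/16}$, its probability is at most $e^{7d^2R^2/16}e^{-9d^2R^2/16}=e^{-d^2R^2/8}$.
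\end{proof}

\begin{remark}
Our $\alpha$ can be computed without knowing $p$. The proof in \cite{DL} works with the parameter $\alpha_0=2/\big(d^3R(R+2\norm{p-y})\big)$, and both estimates in b) hold for $\alpha_0$ as well. Indeed, $\norm{p-y}\le\norm y\le R+\norm{p-y}$. Thus $\alpha\ge\alpha_0/4$, and $\alpha_0\le2/(7d^3R^2)$ forces $\norm y\ge3R$.
\end{remark}

\section{Concluding remarks}

In Lemma~\ref{lem:sep}, the accuracy of $\hat x$ serves only to make the sampler exact. The estimate of $N_{\cP_2}$ uses nothing about $\hat x$ except that it lies in $K$. This is why one lemma covers both oracles.

The proof also simplifies the second algorithm. By Lemma~\ref{lem:sep}, the quadratic on the left of \eqref{eq:sandwich} lies below $\Theta_y$, so it can itself serve as $\cP$. The proposal is then the Gaussian $\cN(\hat x,(1+2/d)\eta I_d)$, and Theorem~\ref{thm:sep} holds unchanged. With this choice, the radial sampling subroutine of \cite[Appendix~C.4]{DL} is no longer needed.

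\begin{thebibliography}{99}

\bibitem{BGL} S.~G. Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80(7):669--696, 2001.

\bibitem{BDMP} N.~Brosse, A.~Durmus, \'E.~Moulines, and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In \emph{COLT}, 2017.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022. arXiv:2202.06386.

\bibitem{DL} T.~Dang and J.~Liang. Oracle-based uniform sampling from convex bodies. arXiv:2510.02983.

\bibitem{DL2} T.~Dang and J.~Liang. Constrained and composite sampling via proximal sampler. arXiv:2602.14478.

\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 38(1):1--17, 1991.

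\bibitem{Had} H.~Hadwiger. Das Wills'sche Funktional. \emph{Monatsh. Math.}, 79:213--221, 1975.

\bibitem{JLSW} H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. In \emph{STOC}, 2020. arXiv:2004.04250.

\bibitem{Kook} Y.~Kook. Zeroth-order log-concave sampling. arXiv preprint, 2025.

\bibitem{KVZ} Y.~Kook, S.~S. Vempala, and M.~S. Zhang. In-and-Out: Algorithmic diffusion for sampling convex bodies. In \emph{NeurIPS}, 2024. arXiv:2405.01425.

\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021. arXiv:2010.03106.

\bibitem{Nem} A.~Nemirovski. \emph{Efficient Methods in Convex Programming}. Lecture notes, Technion, 1994.

\bibitem{Sun} Q.~Sun. High-accuracy sampling by smoothing and terminal rejection. arXiv:2612.42296.

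\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109:417--424, 1997.

\bibitem{Yu} L.~Yu. Log-concave sampling on compact supports: A versatile proximal framework. arXiv preprint, 2024.

\bibitem{Direct} \emph{A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains}. arXiv:2612.42881.

\bibitem{Dual} \emph{Dual convergence analysis of Wasserstein variational schemes via hypercontractivity}. arXiv:2612.17706.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

The ingredients of this proof are known. The $\chi^2$ part is the reverse Poincar\'e argument, which is applied to the proximal sampler in \cite{Direct}. Hypercontractivity is used for this sampler in \cite{Kook,Dual}. Here we obtain it from the Gaussian case of Wang's Harnack inequality \cite{Wang}, derived below, and the following equivalent form of the log-Sobolev inequality \cite[Theorem~2.1]{BGL}. If an absolutely continuous probability measure on $\R^d$ has log-Sobolev constant $\CL$, then its $L^m$ norms satisfy, for every bounded measurable $\phi$ and $t>0$,
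\begin{equation}\label{eq:BGL}
\norm{e^{Q_t\phi}}_{L^{1+t/\CL}}\le\norm{e^\phi}_{L^1},
\qquad\text{where}\quad
Q_t\phi(x)=\inf_{x'\in\R^d}\left\{\phi(x')+\frac{\norm{x-x'}^2}{2t}\right\}.
\end{equation}
All function norms below are taken with respect to $\pi^X$.

Let $u=\D\mu_k/\D\pi^X$ and $H\psi(x)=\E\psi(x+\sqrt\eta Z)$. Take $X\sim\pi^X$ independent of $Z$, let $Y=X+\sqrt\eta Z$, and put $g(y)=\E[u(X)\mid Y=y]\in(0,M]$. By Bayes' rule, $g$ is the density of $y_k$ with respect to the law of $Y$, and $v=Hg$ is the density of $\mu_{k+1}$ with respect to $\pi^X$. The function $v$ is smooth on $\R^d$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int H(g^q)\,\D\pi^X=\E\,g(Y)^q\le\norm u_{L^q}^q\qquad\text{for }q\ge1.
\end{equation}

\textbf{The $\chi^2$-divergence.} We have $\sqrt\eta\,\nabla v(x)=\E[Zg(x+\sqrt\eta Z)]$. Bessel's inequality for the orthonormal family $1,Z_1,\dots,Z_d$ therefore gives $H(g^2)\ge v^2+\eta\norm{\nabla v}^2$. Integrating, and using \eqref{eq:jensen} and the Poincar\'e inequality, we get
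\[
\chi^2(\mu_k\|\pi^X)\ge(1+\eta/\CP)\,\chi^2(\mu_{k+1}\|\pi^X).
\]

\textbf{The R\'enyi divergence.} Let $q>1$ and $t=\eta(q-1)/q$. For $x,x'\in\R^d$ and $a=(x-x')/\sqrt\eta$, H\"older's inequality gives
\[
v(x)^q=\brac{\E\Big[g(x'+\sqrt\eta Z)\,e^{\inner aZ-\norm a^2/2}\Big]}^q\le H(g^q)(x')\,e^{\norm{x-x'}^2/(2t)}.
\]
Let $\phi$ be the maximum of $\log H(g^q)$ and the constant $\min_K\log H(g^q)$. Then $\phi$ is bounded, $e^\phi=H(g^q)$ on $K$, and $v^q\le e^{Q_t\phi}$. By \eqref{eq:BGL} and \eqref{eq:jensen},
\[
\norm v_{L^m}\le\norm u_{L^q},\qquad\text{where } m=q+(q-1)\eta/\CL .
\]
Since $\norm v_{L^1}=1$, interpolation between $L^1$ and $L^m$ yields
\[
\norm v_{L^q}\le\norm v_{L^m}^\theta\le\norm u_{L^q}^\theta,
\qquad\text{where }
\theta=\frac{1-1/q}{1-1/m}=1-\frac{\eta}{q(\CL+\eta)}.
\]
Taking logarithms gives $\mathcal R_q(\mu_{k+1}\|\pi^X)\le\theta\,\mathcal R_q(\mu_k\|\pi^X)$. The densities are bounded, so the case $q=1$ follows by letting $q\downarrow1$.

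\medskip
\textbf{Iteration counts.} By (A2), $\mathcal R_q(\mu_0\|\pi^X)\le\log M$ and $\chi^2(\mu_0\|\pi^X)\le M-1$. Iterating the two contractions proves the displayed bounds of the theorem. Finally, by (A1), a ball of radius $1/2$ has $\pi^X$-measure at most $1/2$. The Poincar\'e inequality for the coordinate functions then gives $d\,\CP\ge\E\norm{X-\E X}^2\ge1/8$. Hence $\eta=1/d^2$ satisfies $\eta\le8\CP\le8\CL$, and \eqref{eq:complexity} follows. \qed

\end{document}
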